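# Accelerated Backpressure with Nearly Optimal Delay for Arbitrary Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a backpressure algorithm whose worst-case delay is optimal up to logarithmic factors, on directed networks with arbitrary arrivals. Suppose that a centralized scheduler which knows the future, and uses only a fraction $1-\epsilon$ of each link, can deliver all data within $D$ slots. Then our algorithm delivers all data within $O(D\epsilon^{-1}\log^3(N/\epsilon))$ slots, where $N$ bounds the size of the network. The algorithm is deterministic and knows neither $D$, $\epsilon$ nor the topology. Neighbors exchange polylogarithmically many numbers per destination and slot. We also prove that no online algorithm, even a centralized one, can guarantee delay $D/(32\epsilon)$. The construction starts from the Hessian scaling proposed by Zargham, Ribeiro and Jadbabaie. We show that scaling the dual increments, as they do, can leave the queues unstable. Scaling the queues themselves, with a correction term, gives provable acceleration.

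## I. Introduction

This paper studies how quickly a packet network can deliver unpredictable traffic when each node talks only to its neighbors. Nodes must choose routes and divide link capacity among flows. They must do so without giving up throughput, and they must start over whenever the traffic changes.

The backpressure (BP) algorithm [2] solves the throughput part of this problem with one number per destination on each link and slot. It needs no traffic statistics, and algorithms of this type remain stable under adversarial arrivals [3], [4]. Its weakness is delay. Routes are found by diffusion, so the backlog on a line of $L$ links can grow as $L^2$ [5]. The delay guarantees for adversarial traffic in [4], and for the source routing and scheduling protocols of [6], are polynomial in the size of the network.

Zargham, Ribeiro and Jadbabaie [1] proposed to speed up BP with local information on the curvature of the dual function. Their main motivation was traffic whose statistics change quickly. Their accelerated backpressure (ABP) algorithm performs well in simulations, and they left its convergence rate open. Momentum for local flow algorithms had been studied experimentally in [7]. Later, proximal methods [8], [9] improved convergence and queue bounds for fixed utility maximization problems, with constants that depend on the network. These results do not say how much acceleration is possible, nor whether it survives arbitrary changes in the traffic.

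A centralized controller obtains delay $O(D/\epsilon)$ by a standard method: collect arrivals into frames of that length and solve a flow problem for each frame (see [10] for batching in a related setting). A local algorithm would have to solve the same problem in about as many rounds. Known distributed solvers do not provide this.

- The method of [11] needs a number of rounds nearly linear in the path length $L$, but each round gives every source access to the link loads of the network.
- With one-hop messages, [12] approximates the maximum $L$-hop flow in $\tilde O(L^{17}/\epsilon^9)$ rounds. A parallel version has depth $\tilde O(L^5/\epsilon^3)$ [13].
- Precomputed routing tables [14] come within a polylogarithmic factor of the best completion time. That factor is also lost in throughput.
- The closest work is by Emdin, Guerraoui and Paramonov [15]. In $\tilde O(L)$ rounds they route a constant fraction of the best total flow of a single commodity, using Sherman's regularizer [16] and random walks of tokens.

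A delay guarantee requires more than a bound on the total flow. Every source of every flow must be served in full, however small it is, and almost no capacity may be wasted. Moreover, messages indexed by destination do not identify the source of the data.

Section II describes the model and shows that ABP can be unstable. Section III constructs the new algorithm, and Section IV bounds its delay. Section V proves the lower bound.

The main contribution of this work is to show that the best competitive ratio for maximum delay with spare capacity $\epsilon$ is $1/\epsilon$, up to a factor $\log^3(N/\epsilon)$, and that a local algorithm attains it (Corollary 1 and Theorem 2). To our knowledge, no previous local algorithm with full throughput had a ratio subpolynomial in the size of a general network. The analysis also gives concurrent multicommodity flows in $\tilde O(L/\epsilon)$ rounds of one-hop messages (Corollary 3).

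## II. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed network without parallel links. There are $K$ flows. Flow $k$ has destination $o_k$ and may enter the network at any other node. A pair $(i,k)$ with $i\ne o_k$ is called a *source*. Link $(i,j)$ carries at most $C_{ij}$ units of data per slot. As in [1], data is divisible. We fix an integer $N\ge4$ with
$$|\mathcal V|\le N,\qquad K\le N,\qquad 1\le C_{ij}\le N .$$
Logarithms are to base 2 unless written $\ln$.

In slot $t=0,1,\dots$, an amount $a_i^k(t)\ge0$ arrives at source $(i,k)$. Data that reaches a node in slot $t$, from outside or over a link, can leave it from slot $t+1$ on. Its *delay* is the number of slots from its arrival in the network to the crossing of its last link.

In a *local algorithm*, a node knows $N$, the slot number, the list of flows, its own links and its own past arrivals. In each slot, the two ends of a link exchange control messages in both directions. As in [1], messages are lists of real numbers and use no data capacity.

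### A. Admissible arrivals

Amounts $\{d_i^k\}$ are *$(L,X)$-routable* if each $d_i^k$ can be split among paths from $i$ to $o_k$ of at most $L$ links, so that every link $(i,j)$ carries at most $XC_{ij}$ in total. We may always assume $L\le N$.

Let $0<\epsilon<1$ and $\sigma\ge0$. An arrival sequence is *$(L,\sigma,\epsilon)$-admissible* if, for every $T$, the arrivals in any $T$ consecutive slots are
$$\big(L,\ (1-\epsilon)T+\sigma\big)\text{-routable}. \tag{1}$$
No statistical assumption is made, and the routes may differ from one interval to another.

Suppose that some offline schedule with capacities $(1-\epsilon)C_{ij}$ has delay at most $D$. It carries the arrivals of any $T$ consecutive slots within $T+D$ slots, using at most $D$ hops. The sequence is then $(\min\{D,N\},D,\epsilon)$-admissible.

### B. Hessian scaling of the dual increments

ABP computes transmission rates from multipliers $\lambda$. It updates $\lambda$ by the net packet gain, multiplied by an approximate inverse Hessian $\bar H(\lambda)$ and a stepsize $\alpha$.

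Consider one flow on a single link of capacity 1, with objective $-r^2/2$. The rate is $r=\min\{[\lambda]^+,1\}$. The dual Hessian $H$ equals 1 for $0<\lambda\le1$, where we call the link *unsaturated*, and equals 0 otherwise. The one-hop approximation in [1] is $\bar H=(1+H)^{-1}+(1+H)^{-2}$. Starting from $\lambda(0)=0$, ABP therefore reads
$$\lambda(t+1)=\lambda(t)+\alpha\bar H(\lambda(t))\,\big(a(t)-r(t)\big),\qquad \bar H=\begin{cases}3/4,&0<\lambda\le1,\\ 2,&\text{otherwise.}\end{cases} \tag{2}$$

**Proposition 1.** *Let $0<\alpha<1/2$, $0<\bar a\le1/2$ and $A\ge6/\alpha$. Let the arrivals be i.i.d., equal to $A$ with probability $p=\bar a/A$ and to $0$ otherwise. Under (2), the queue satisfies $\mathbb E\,q(T)\ge \bar aT/6-A$ for all $T$.*

*Proof.* The multiplier is positive from the first burst on. Let $U$ be the set of unsaturated slots before $T$. Summing (2) gives
$$\sum_{t<T}(a(t)-r(t))=\frac{\lambda(T)}{2\alpha}+\frac58\sum_{t\in U}(a(t)-r(t)). \tag{3}$$
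Equivalently, $\sum_{t<T,\,t\notin U}(a-r)+\frac38\sum_{t\in U}(a-r)=\lambda(T)/2\alpha\ge0$. So the number of slots with $\lambda>1$ is at most $\sum_{t<T}a(t)$. The expected number of slots with $\lambda=0$ is at most $1/p$. Hence $\mathbb E|U|\ge(1-\bar a)T-1/p$. Since $a(t)$ is independent of $\lambda(t)$, we have $\mathbb E\sum_{t\in U}a(t)=\bar a\,\mathbb E|U|$.

During a run of unsaturated slots, $\lambda$ decays by the factor $1-3\alpha/4$ per slot until a burst ends the run. The rates in a run thus sum to at most $4/(3\alpha)$, and there are no more runs than bursts. The left side of (3) is at most $q(T)$, so
$$\mathbb E\,q(T)\ge\frac58\Big[\bar a\Big(1-\bar a-\frac{4}{3\alpha A}\Big)T-A\Big]\ge\frac{\bar aT}{6}-A. \qquad\blacksquare$$

The queue grows linearly at arbitrarily light load, so Corollary 1 of the arXiv version of [1] does not hold as stated. A burst enters the multiplier with one gain and leaves it with another, and the multiplier loses count of the data. The algorithm below avoids this by scaling the whole queue.

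## III. Curvature-Corrected Backpressure

The core of the algorithm is a *planner*, which schedules one batch of data using control messages only. Its inputs are a horizon $T$, a hop parameter $L$, demands $d_i^k\ge0$, and available capacities $C_{ij}(t)\in[0,C_{ij}]$ for steps $t=1,\dots,T$. Set
$$\Lambda=\lceil\log(NT)\rceil,\quad \eta=\frac1{80},\quad \delta=2^{-9\Lambda},\quad \tau=2200\Lambda L,\quad \Gamma=20\Lambda\tau . \tag{4}$$
We require $T\ge2\Gamma$. A source with $d_i^k>0$ injects virtual traffic at rate
$$b_i^k=\frac{\max\{d_i^k,N^{-2}\}}{T-\Gamma}. \tag{5}$$
Other sources inject nothing.

### A. Virtual queues and prices

Node $i$ keeps a virtual queue for each *state* $v=(i,k,c,g)$ with $i\ne o_k$. Here $c\in\{0,\dots,5\Lambda\}$ is a priority *class* and $g\in\{0,\dots,\Lambda\}$ is an *age*. For each state with $g<\Lambda$ and each link $(i,j)$, there is an *arc* $e$ that leaves $v$ and uses this link. States and arcs of class $c$ have weight $w=2^c$.

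If $j=o_k$, traffic on $e$ is delivered. Otherwise a fraction $1-1/L$ enters state $(j,k,c,g)$ and a fraction $1/L$ enters $(j,k,c,g+1)$. Write $P_{ev'}$ for the fraction entering $v'$. Thus $P$ preserves classes, its row sums are at most 1, and its column sums are at most $N$. The age is a hop counter in the manner of Erlang's method of stages. It limits route lengths with $\Lambda+1$ copies of each queue, where an exact counter would need $L$.

Arc $e$ has a rate $r_e(t)\ge0$, and state $v$ has a queue $q_v(t)$ and a price $\lambda_v(t)\in[0,1]$. All of these are zero for $t\le0$. For any sequence, write $\Delta y(t)=y(t)-y(t-1)$. The *pressure* on an arc $e$ leaving $v$ is
$$G_e(t)=\lambda_v(t-1)-[P\lambda(t-1)]_e+\Delta Y_e(t-1),\qquad Y_e=\lambda_v-\tfrac12\lambda_v^2-2[P\lambda]_e . \tag{6}$$
The arcs that use link $(i,j)$ receive the rates
$$r_e(t)=\Big[(r_e(t-1)+\delta)\exp\big(\eta G_e(t)-\mu_{ij}(t)/w_e\big)-\delta\Big]^+ , \tag{7}$$
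where $\mu_{ij}(t)\ge0$ is the smallest value for which these rates sum to at most $C_{ij}(t)$.

Let $\mathrm{out}_v(t)$ be the total rate of the arcs leaving $v$, and let $\mathrm{in}_v(t)=\sum_eP_{ev}r_e(t)$. Let $b_v(t)$ be the injection into $v$, specified in Section III-B. The queue and the price are updated by
$$Z_v(t)=q_v(t-1)+\mathrm{in}_v(t-1)+b_v(t),\qquad s_v(t)=\mathrm{out}_v(t)+N\delta, \tag{8}$$
$$q_v(t)=\min\big\{[Z_v(t)-\mathrm{out}_v(t)]^+,\ s_v(t)\big\},\qquad \lambda_v(t)=\frac{q_v(t)}{s_v(t)} . \tag{9}$$
The *overflow* $\omega_v(t)=[Z_v(t)-\mathrm{out}_v(t)]^+-q_v(t)$ is discarded. One step needs one exchange of prices and rates between neighbors.

The update (7) is a proximal step with an entropy objective. For such an objective, the dual Hessian at a node scales with the traffic through it. So (9) is a diagonal Newton scaling, applied to the whole queue. The first two terms of (6) are the usual backpressure, and the linear terms of $Y$ anticipate its next value. The term $-\lambda_v^2/2$ corrects for changes in the scale $s_v$.

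Coupling entropy with squared prices weighted by flow is Sherman's idea [16]. A version without inner iterations appears in [17], and extrapolated prices appear in [8], [18]. We analyze (6)–(9) directly, because we need it to track changing injections and to account for one step of transit time on each link.

### B. Tokens and priorities

To find out whose traffic is being lost, we regard the injections as a divisible mass of *tokens*, as in [15]. Let $\hat Z_v=\max\{Z_v,\mathrm{out}_v\}$. At step $t$, a token in state $v$ takes a leaving arc $e$, or stays in $v$, with the respective probabilities
$$\pi_e(t)=\frac{r_e(t)}{\hat Z_v(t)},\qquad \pi_v(t)=\frac{\min\{q_v(t),\mathrm{out}_v(t)\}}{\hat Z_v(t)} . \tag{10}$$
Otherwise it is *lost*. If $\hat Z_v=0$, all these probabilities are zero. A token that takes $e$ is delivered or moves according to $P$. Mass is split exactly in these proportions, so no randomness is used.

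For a deadline $t_1$, let $h_v(t)$ be the probability that a token in $v$ at step $t$ is delivered by step $t_1$. Then $h(t_1+1)=0$ and
$$h_v(t)=\pi_v(t)h_v(t+1)+\sum_{e\text{ leaving }v}\pi_e(t)\Big([Ph(t+1)]_e+\mathbf 1\{e\text{ delivers}\}\Big). \tag{11}$$
This is computed backward in $t$, with one exchange per step. The messages do not depend on where the tokens came from, yet each source learns the fate of its own tokens.

Divide the steps into $\bar m=\lfloor T/\tau\rfloor$ *epochs* of length $\tau$ and a remainder. A token injected in epoch $m$ is *confirmed* if it is delivered by the end of epoch $m+1$.

> **Algorithm 1: Planner at node $i$**
>
> 1. Each source $(i,k)$ starts in class 0 with a counter equal to 0. In every step of epochs $1,\dots,\bar m-1$ it injects $b_i^k$ into state $(i,k,c,0)$, where $c$ is its current class.
> 2. Run (6)–(9) for $t=1,\dots,T$.
> 3. After each epoch $m+1\ge2$, pause and run (11) over epochs $m$ and $m+1$. A source that injected in its current class during epoch $m$ adds its unconfirmed mass from that epoch to its counter.
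> 4. When the counter reaches $\tau b_i^k$, the source resets it and moves up one class, starting with epoch $m+2$. A source that would leave class $5\Lambda$ stops injecting.
> 5. Finally run (11) over all steps with deadline $T$. Each source learns the mass $y_i^k$ of its tokens that is delivered. It *accepts* $\min\{d_i^k,y_i^k\}$ units of real data.

The planner needs at most $T+2T+T$ exchanges, and we allow it $5T$ slots. Each message has $O(K\Lambda^2)$ numbers. Zero values are not sent. If all demands are zero, every variable stays zero and the planner is silent.

The accepted data is later transmitted in a window of $T$ slots, along the trajectories of the delivered tokens. Suppose a source injected into $v$ at step $t$. In slot $t$ of the window it releases
$$\min\{d_i^k/y_i^k,1\}\;b_i^k\,h_v(t)$$
units of data, labeled $v$ (nothing if $y_i^k=0$). Data labeled $v$ in slot $t$ is split and relabeled in proportion to the terms of (11). This is the token process conditioned on delivery, so real data is never lost or sent into a dead end.

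### C. Frames

It remains to choose $T$ and $L$ without knowing the traffic. A *level* is a pair $(T,L)$ of powers of two with $L\le2N$ and $T\ge2\Gamma$, where $\Gamma$ is given by (4). Order the levels by $T$ and then by $L$, and call them $(T_\ell,L_\ell)$, $\ell=1,2,\dots$. Put $S_0=0$ and
$$S_\ell=T_1+\dots+T_\ell\le 2T_\ell(\log N+2). \tag{12}$$
The *frames* of level $\ell$ are the intervals $[mT_\ell,(m+1)T_\ell)$. Each is a union of frames of any lower level.

> **Algorithm 2: Curvature-corrected backpressure**
>
> For every level $\ell$ and every frame $[t_0-T_\ell,t_0)$ of that level:
>
> 1. The demand is the data that arrived during the frame and was not accepted at a lower level.
> 2. The transmission window is $[t_0+15S_\ell,\ t_0+15S_\ell+T_\ell)$. The available capacities are the $C_{ij}$ minus the rates reserved in those slots by higher levels.
> 3. Run Algorithm 1 during $[t_0+5S_{\ell-1},\ t_0+5S_\ell)$, and reserve its rates $r_e(t)$ in the window.
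> 4. Transmit the accepted data in the window.

The inputs are known when they are needed. The lower-level planners for this frame finish by $t_0+5S_{\ell-1}$, so the demand is known. Now let $t$ be a slot of the window. This planner starts after time $t-10S_\ell-6T_\ell$. A planner of level $\ell'>\ell$ whose window contains $t$ finishes by
$$t-10S_{\ell'}\le t-10S_\ell-10T_\ell ,$$
so the available capacities are known too. Windows of the same level are disjoint, and only finitely many levels have started at any time.

## IV. Delay Analysis

We first analyze one run of the planner. Set $r(t)=0$ and $b(t)=0$ for $t>T$, and continue (8)–(9). Sums over $t$ range over all integers and have finitely many nonzero terms. Write $\langle y,z\rangle=\sum w\,yz$, summed over states or over arcs. Let $x_e=r_e+\delta$ and $\mathrm{KL}(x,y)=x\ln(x/y)-x+y$. Define
$$\mathcal F=\sum_{t,v}w_v\,\omega_v(t),\qquad \mathcal B=\sum_{t,e}w_e\,\mathrm{KL}\big(x_e(t),x_e(t-1)\big).$$
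These are the weighted overflow and the weighted movement of the rates. The first result holds for any injections.

**Proposition 2.** *The dynamics (6)–(9) satisfy*
$$\frac{13}{16}\mathcal F\le\sum_t\langle\lambda(t),b(t)\rangle-\sum_t\langle G(t),r(t)\rangle+\frac{\mathcal B}{\eta}. \tag{13}$$

*Proof.* Fix a state and drop its index. By (9), $\lambda(t)=0$ when $Z(t)<\mathrm{out}(t)$, and $\lambda(t)=1$ when $\omega(t)>0$. Hence
$$\lambda(t)\big[b(t)+\mathrm{in}(t-1)-\mathrm{out}(t)\big]=\lambda(t)\Delta q(t)+\omega(t).$$
Since $q=s\lambda$, expanding shows that
$$\lambda(t)\Delta q(t)=\Delta(s\lambda^2)(t)-\tfrac12s(t-1)\,\Delta(\lambda^2)(t)+\tfrac12s(t-1)\,(\Delta\lambda(t))^2 .$$
Combining the two identities and using $s=\mathrm{out}+N\delta$ gives
$$\begin{aligned}&\lambda(t)\big[b(t)+\mathrm{in}(t-1)-\mathrm{out}(t)\big]+\tfrac12\mathrm{out}(t-1)\,\Delta(\lambda^2)(t)\\&\qquad=\omega(t)+\tfrac12s(t-1)(\Delta\lambda(t))^2+\Delta\big[(s-\tfrac12N\delta)\lambda^2\big](t).\end{aligned}$$
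The last term has a nonnegative sum over $t$. Multiply by the weights, sum over $t$ and over states, and collect the coefficient of each $r_e(t)$. The result is
$$\sum_t\langle\lambda(t),b(t)\rangle-\sum_t\langle G^*(t),r(t)\rangle\ge\mathcal F+\tfrac12\mathcal Q, \tag{14}$$
where, for $e$ leaving $v$,
$$G_e^*(t)=\lambda_v(t)-\tfrac12\Delta(\lambda_v^2)(t+1)-[P\lambda(t+1)]_e,\qquad \mathcal Q=\sum_{t,v}w_vs_v(t-1)(\Delta\lambda_v(t))^2 .$$

The pressure $G^*$ depends on future prices. Its difference from (6) is $G(t)-G^*(t)=\Delta R(t)$, where
$$R_e(t)=-\Delta\lambda_v(t)+\tfrac12\big(\lambda_v(t+1)^2-\lambda_v(t-1)^2\big)+\big[P\big(\Delta\lambda(t+1)+2\Delta\lambda(t)\big)\big]_e .$$
Let $\bar x_e(t)=\max\{x_e(t),x_e(t+1)\}$. We have $\mathrm{KL}(x,y)\ge(x-y)^2/(2\max\{x,y\})$. Summation by parts and Young's inequality then give
$$\sum_t\langle G(t)-G^*(t),r(t)\rangle=-\sum_t\langle R(t),\Delta r(t+1)\rangle\le\frac{\mathcal B}{\eta}+\frac\eta2\sum_{t,e}w_e\bar x_e(t)R_e(t)^2. \tag{15}$$

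It remains to bound the last sum. Prices lie in $[0,1]$, so the first two terms of $R_e(t)$ together have absolute value at most $|\Delta\lambda_v(t)|+|\Delta\lambda_v(t+1)|$. By the Cauchy–Schwarz inequality,
$$R_e(t)^2\le5\Big[(\Delta\lambda_v(t))^2+(\Delta\lambda_v(t+1))^2+\sum_{v'}P_{ev'}\Big((\Delta\lambda_{v'}(t+1))^2+2(\Delta\lambda_{v'}(t))^2\Big)\Big]. \tag{16}$$
Since $Y_e\in[-2,\frac12]$, we have $G_e\le\frac72$, and (7) gives $x_e(t+1)\le e^{7\eta/2}x_e(t)$. Therefore
$$\bar x_e(t)\le2x_e(t')\quad\text{for } t'\in\{t-2,\,t-1,\,t\}.$$
Also $\mathrm{in}_v(t-1)\le Z_v(t)\le\mathrm{out}_v(t)+s_v(t)+\omega_v(t)$, which yields the second of the bounds
$$\sum_{e\text{ leaving }v}x_e(t)\le s_v(t),\qquad \sum_eP_{ev}x_e(t-1)\le2s_v(t)+\omega_v(t).$$
Apply these to the four terms in the bracket of (16), with $t'=t-1,\ t,\ t-1,\ t-2$ respectively, and use $|\Delta\lambda|\le1$. After multiplication by $w_e\bar x_e(t)$ and summation, the four terms are at most
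$$2\mathcal Q,\qquad 2\mathcal Q,\qquad 4\mathcal Q+2\mathcal F,\qquad 8\mathcal Q+4\mathcal F .$$
The last term of (15) is thus at most $\frac{5\eta}2(16\mathcal Q+6\mathcal F)=\frac12\mathcal Q+\frac3{16}\mathcal F$. Subtracting (15) from (14) proves (13). ∎

We next compare the rates with a feasible routing. A *life* $J$ is the interval of steps during which one source injects in one class. Let $b_J$, $w_J$ and $v_J$ be its rate, weight and injection state, and put $W=\sum_Jw_Jb_J$.

**Proposition 3.** *If $C_{ij}(t)=C_{ij}$ for all $t\le T$ and the rates $\{b_i^k\}$ are $(L,1)$-routable, then $\mathcal F\le700\Lambda L\,W$.*

*Proof.* Fix a routing of the rates. For a life $J$, send $b_J$ from $v_J$ along the paths of its source, with ages evolving according to $P$. Stop any traffic that reaches age $\Lambda$. Let $u^J$ be the resulting vector of arc rates, so that $\sum_eu_e^J\le Lb_J$. Each source has at most one life at a time. Hence $u(t)=\sum_{J\ni t}u^J$ respects the capacities.

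Let $\theta_e=\ln(x_e/\delta)$. Then $0\le\theta_e\le\ln(1+N/\delta)\le7\Lambda$. By (7), for $1\le t\le T$ and every arc using $(i,j)$,
$$w_e\big(\eta G_e(t)-\Delta\theta_e(t)\big)\le\mu_{ij}(t),$$
with equality if $r_e(t)>0$. The link is full whenever $\mu_{ij}(t)>0$. It follows that
$$\eta\langle G(t),u(t)-r(t)\rangle\le\langle\Delta\theta(t),u(t)-r(t)\rangle .$$
For other $t$ both sides vanish. Next,
$$r_e(t)\Delta\theta_e(t)=\mathrm{KL}(x_e(t),x_e(t-1))+\Delta x_e(t)-\delta\Delta\theta_e(t),$$
so $\sum_t\langle\Delta\theta(t),r(t)\rangle=\mathcal B$. The sum of $\Delta\theta_e$ over any life is at most $7\Lambda$. Hence
$$-\sum_t\langle G(t),r(t)\rangle+\frac{\mathcal B}{\eta}\le-\sum_t\langle G(t),u(t)\rangle+560\Lambda L\,W. \tag{17}$$

By Markov's inequality applied to $2^{\text{age}}$, the fraction of $u^J$ that is stopped is at most $(1+1/L)^L2^{-\Lambda}\le1/T$. Conservation of flow therefore gives, for any prices in $[0,1]$,
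$$\sum_v\sum_{e\text{ leaving }v}u_e^J\big(\lambda_v-[P\lambda]_e\big)\ge b_J\lambda_{v_J}-b_J/T .$$
The term $\Delta Y_e$ in (6) telescopes over $J$ to at least $-\frac52$. Also, $\sum_{t\in J}\lambda_{v_J}(t-1)\ge\sum_{t\in J}\lambda_{v_J}(t)-1$. Thus
$$\sum_{t\in J}\sum_eG_e(t)u_e^J\ge b_J\sum_{t\in J}\lambda_{v_J}(t)-b_J\big(2+\tfrac52L\big).$$
Multiply by $w_J$, sum over lives, and combine with (13) and (17). The terms $\langle\lambda,b\rangle$ cancel, leaving $\frac{13}{16}\mathcal F\le565\Lambda L\,W$. ∎

The bound has no term proportional to $T$. Each life costs only $O(\Lambda L)$ steps' worth of its own traffic, however long it lasts. The loss may fall on other sources, however. The priority classes prevent any one source from bearing too much of it.

**Proposition 4.** *For any input, the transmissions prescribed by Algorithm 1 stay within the reserved rates and deliver all accepted data within the window. If $C_{ij}(t)=C_{ij}$ for all $t\le T$ and the demands are $(L,T-\Gamma-1)$-routable, then all the data is accepted.*

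*Proof.* By (8), (10) and induction on $t$, the token mass in $v$ at step $t$ is at most $Z_v(t)$. The mass that takes arc $e$ is therefore at most $r_e(t)$. By (11), the real data from a source follows the trajectories of its delivered tokens, with their masses multiplied by a factor of at most 1. This proves the first claim.

For the second claim, the padding in (5) adds at most $N^2\cdot N^{-2}\le C_{ij}$ to the load of any link. So the rates $b_i^k$ are $(L,1)$-routable and Proposition 3 applies. Their sum $B$ is at most the total capacity, so $B\le N^3$.

*Lost tokens.* The mass lost in state $v$ at step $t$ is at most
$$[Z_v-\mathrm{out}_v]^+-\min\{q_v,\mathrm{out}_v\}\le\omega_v(t)+N\delta .$$
Moreover,
$$TN\delta\sum_vw_v\le TN^3\delta\cdot2(\Lambda+1)2^{5\Lambda}\le1,$$
because $TN^3\le2^{3\Lambda}$ and $2(\Lambda+1)\le2^\Lambda$. The total weighted mass of lost tokens is thus at most $\mathcal F+1$.

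*Slow tokens.* Give a token of age $g$ the value $2^{-g}$, and the value 0 once it is lost or delivered. In each step it stays with probability at most $1/2$, since $q_v+\mathrm{out}_v\le\hat Z_v$. Otherwise its expected value is multiplied by at most $1-1/(2L)$. So its expected value shrinks by the factor $1-1/(4L)$ per step. The probability that it is still in the network after $\tau$ steps is at most $2^\Lambda e^{-\tau/(4L)}\le1/T$. Hence all but at most $b_J$ of the unconfirmed mass of a life $J$ is lost.

*Number of promotions.* Call a life *completed* if its counter reaches the threshold, and let $W'$ be the sum of $w_Jb_J$ over completed lives. A completed life loses at least $(\tau-1)b_J\ge2100\Lambda Lb_J$. Every life is either the first of its source or follows a completed life of half its weight. So $W\le B+2W'$, and Proposition 3 gives
$$2100\Lambda L\,W'\le700\Lambda L\,(B+2W')+1 .$$
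Hence $W'\le B+1$. Since $b_J\ge1/(N^2T)$, a completed life of class $c$ satisfies
$$2^c\le(N^3+1)N^2T<2^{5\Lambda}.$$
No life of class $5\Lambda$ is completed, so no source stops injecting.

*Delivered mass.* A life has unconfirmed mass at most $3\tau b_J$. Less than $\tau b_J$ is counted before the threshold is reached, at most $\tau b_J$ comes from the epoch that reaches it, and at most $\tau b_J$ comes from the following epoch. Each source injects for at least $T-2\tau$ steps and has at most $5\Lambda+1$ lives. Therefore
$$y_i^k\ge b_i^k\big(T-2\tau-3\tau(5\Lambda+1)\big)\ge b_i^k(T-\Gamma)\ge d_i^k. \qquad\blacksquare$$

We can now prove the main result.

**Theorem 1.** *Algorithm 2 is local and always respects the link capacities. Let the arrivals be $(L,\sigma,\epsilon)$-admissible, and put $\Lambda_*=\log(N(\sigma+1)/\epsilon)$. Then all data is delivered with delay*
$$O\!\left(\frac{(\sigma+L\Lambda_*^2)\log N}{\epsilon}\right),$$
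*and each link carries $O(K\Lambda_*^4)$ control numbers per slot. The implied constants are absolute.*

*Proof.* Each planner reserves only capacity that higher levels have left free. By Proposition 4, its transmissions stay within its reservation. So the capacities are respected.

Let $L'\in[L,2L)$ be a power of two. Let $T$ be the smallest power of two with
$$\epsilon T\ge\sigma+2\Gamma,$$
where $\Gamma$ is computed from $(T,L')$. Then $(T,L')$ is a level, say $\ell^*$. Since $\Gamma=O(L\log^2(NT))$ and $L\le N$, we have $T=O((\sigma+L\Lambda_*^2)/\epsilon)$ and $\log(NT)=O(\Lambda_*)$.

We claim that level $\ell^*$ accepts all the data offered to it. Otherwise, consider the first planner of that level that does not. The demand of a higher-level planner consists of data declined by planners of level $\ell^*$ that have already finished. So every higher-level planner that has started so far had zero demand and reserved nothing. The planner under consideration therefore has the full capacities.

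Its demand is part of the arrivals of $T$ consecutive slots. Since $(1-\epsilon)T+\sigma\le T-\Gamma-1$, condition (1) shows that this demand is $(L',T-\Gamma-1)$-routable. By Proposition 4 it is accepted in full, a contradiction.

All data is thus accepted at some level $\ell\le\ell^*$. Its delay is at most $2T_\ell+15S_\ell\le17S_{\ell^*}$, which is $O(T\log N)$ by (12). Levels above $\ell^*$ are silent. There are $O(\Lambda_*^2)$ other levels. Each runs at most five planners at a time, and each planner sends $O(K\Lambda_*^2)$ numbers per link and slot. ∎

**Corollary 1.** *If an offline schedule with capacities $(1-\epsilon)C_{ij}$ has delay at most $D$, then Algorithm 2 has delay $O(D\epsilon^{-1}\log^3(N/\epsilon))$. This holds for all $D$ and $\epsilon$ simultaneously.*

*Proof.* Apply Theorem 1 with $\sigma=D$ and $L=\min\{D,N\}$. If $D\le N$, then $\Lambda_*=O(\log(N/\epsilon))$. If $D>N$, then
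$$N\Lambda_*^2=O\big(N\log^2(N/\epsilon)+N\log^2(D/N)\big)=O\big(D\log^2(N/\epsilon)\big). \qquad\blacksquare$$

If an upper bound on $D/\epsilon$ is known, the algorithm can treat blocks of $O(\Lambda_*^4)$ slots as single slots, with $\Lambda_*$ computed from that bound. Each link then carries only $K$ control numbers per slot, as in BP, and the delay bound is multiplied by the block length.

The next corollary covers the switching traffic of the experiments in [1], at any switching frequency.

**Corollary 2.** *Let the arrivals $a_i^k(t)\in[0,1]$ be independent. Suppose that their means are $(L,1-2\epsilon)$-routable in each slot, and otherwise vary arbitrarily with $t$. With probability at least $1-\gamma$, no data waits longer than the bound of Theorem 1 during the first $t_0$ slots, where $\sigma=\epsilon^{-1}\ln(N^2t_0^2/\gamma)$.*

*Proof.* Split each arrival among paths in the same proportions as its mean. The load $X$ that $T$ consecutive slots place on link $(i,j)$ is a sum of independent $[0,1]$ variables, with mean at most $(1-2\epsilon)TC_{ij}$. Hence
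$$\mathbb Ee^{\epsilon X}\le\exp\big((e^\epsilon-1)\mathbb EX\big)\le\exp\big(\epsilon(1-\epsilon)TC_{ij}\big).$$
So $X$ exceeds $((1-\epsilon)T+\sigma)C_{ij}$ with probability at most $e^{-\epsilon\sigma}$. A union bound over links and intervals shows that the sequence truncated at $t_0$ is admissible with probability at least $1-\gamma$. Truncation does not affect the algorithm before $t_0$. ∎

**Corollary 3.** *Let the rates $\{a_i^k\}$ be $(L,1)$-routable, with $L$ and $\epsilon$ given. In $O(L\epsilon^{-1}\log^2(N/\epsilon))$ rounds, with one-hop messages of $O(K\log^2(N/\epsilon))$ numbers, the nodes can compute a feasible flow that carries at least $(1-\epsilon)a_i^k$ from every source.*

*Proof.* Take the least $T$ with $\epsilon T\ge2\Gamma$, and run Algorithm 1 with demands $(T-\Gamma-1)a_i^k$. By Proposition 4 all of the demand is accepted. Simulate the window and average its transmissions over the $T$ slots. ∎

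## V. A Lower Bound

We now show that the factor $1/\epsilon$ in Corollary 1 is unavoidable, even with global information. The adversary forces one wrong routing decision at a time. After each one, it copies the accumulated excess backlog onto two fresh links.

**Theorem 2.** *Let $0<\epsilon\le1/2$ and let $D\ge44$ be an integer. There is an acyclic network with $6\lceil1/\epsilon\rceil$ nodes and unit capacities with the following property. For every deterministic online algorithm, local or centralized, there is an arrival sequence on which its delay exceeds $D/(32\epsilon)$, while an offline schedule with capacities $1-\epsilon$ has delay at most $D$.*

*Proof.* The network has $M=\lceil1/\epsilon\rceil$ stages. Stage $m$ has:

- two *main links* $(u_m,u_m')$ and $(v_m,v_m')$, joined by a link $(u_m',v_m)$;
- an entry node $s_m$, with links to $u_m$ and $v_m$;
- an exit node $z_m$, with links from $u'_m$ and $v'_m$.

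For $m<M$, both $u_m'$ and $v_m'$ also have links to $u_{m+1}$.

Put $\rho=1-\epsilon$ and $X=\lfloor D/(32\epsilon)\rfloor$. The adversary plays the stages in order. Stage $m$ has three phases.

1. For $X$ slots, a *stream* of $\rho$ units per slot arrives at the tail of the link $e_{m-1}$ selected in the previous stage, with destination $v_m'$. This phase is omitted for $m=1$.
2. Nothing arrives for four slots.
3. For $X+1$ slots, $\rho$ units per slot of one-hop data arrive for each of the two main links of stage $m$. In the first of these slots, a *burst* of $\rho(D-2)$ units also arrives at $s_m$, with destination $z_m$.

The stream must cross $e_{m-1}$ and then both main links of stage $m$. The burst must cross at least one of those two links. At the end of the stage, count for each of the two links the stream and one-hop data that has yet to cross it. Let $e_m$ be the link with the larger amount, and let $R_m$ be that amount. Put $R_0=0$.

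*The offline schedule.* It forwards each stream without waiting, along five links, so that the stream avoids the other main link of stage $m-1$. The pause lets the stream clear stage $m$ before the one-hop data needs those links. One-hop data for $e_m$ crosses in the slot after its arrival, and so does the next stream. The burst is sent at rate $\rho$ through the other main link and is delivered within $D$ slots. One-hop data for that link crosses exactly $D$ slots after its arrival, behind the burst. No link carries more than $\rho$ in a slot, and every delay is at most $D$.

*The online algorithm.* Suppose that its delay is at most $X$. Then $R_m\le X$ for all $m$, since that much data must cross a link of unit capacity within $X$ slots.

During phase 1 of stage $m$, link $e_{m-1}$ must carry the $R_{m-1}$ older units. So it carries at most $X-R_{m-1}$ of the $\rho X$ units of the stream. At the end of this phase, at least $R_{m-1}-\epsilon X$ units of the stream have yet to cross both main links of stage $m$. This also holds trivially for $m=1$.

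During phases 2 and 3, the two main links together carry at most $2(X+5)$ units. This includes the whole burst, which is due by the end of phase 3. Therefore
$$2R_m\ge2(R_{m-1}-\epsilon X)+2\rho(X+1)+\rho(D-2)-2(X+5).$$
Using $\rho\ge1/2$, $D\ge44$ and $2\epsilon X\le D/16$, we obtain
$$R_m\ge R_{m-1}-2\epsilon X+\frac{D-2}{4}-5\ge R_{m-1}+\frac D{16}.$$
Thus $R_M\ge D/(16\epsilon)>X$, a contradiction. Delays are integers, so the delay is at least $X+1>D/(32\epsilon)$. ∎

## VI. Conclusion

Local curvature information can accelerate backpressure as far as any online algorithm can go, up to logarithmic factors. One deterministic algorithm with one-hop messages is within a factor $O(\epsilon^{-1}\log^3(N/\epsilon))$ of the offline maximum delay on every network and arrival sequence, and a factor of order $1/\epsilon$ is necessary.

The result assumes divisible data, fixed link capacities and exact arithmetic. Its constants were chosen for ease of proof and are far too large for direct use. It bounds the worst delay on each sample path. After a large burst the algorithm need not return to shorter frames, so we make no claim about mean delay in steady state. Obtaining such a bound together with Theorem 1, and removing the logarithmic factors, remain open.
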